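# Minimizing Disparity Without Leaving the Set of Good Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution that replaces a risk score with a fairer one usually has to show that the new score is accurate enough. Coston, Rambachan and Chouldechova formalize this task as minimizing a predictive disparity over the "set of good models." Their algorithm may exceed the loss tolerance by $\tilde O(n^{-\phi})$, where $\phi\le 1/2$, and makes $O(n^{4\phi})$ oracle calls. We remove the violation. For any Lipschitz loss and any tolerance calibrated to a given benchmark, our algorithm makes $O(\log n)$ oracle calls and, with high probability, meets the population loss constraint exactly. For strongly convex losses its excess disparity is $O(\sqrt{d\log n/(np)})$, where $d$ is the pseudo-dimension of the model class and $p$ is the mass of the smaller group. This requires neither a convex class nor a strictly feasible model. For every Lipschitz strictly proper loss on binary outcomes we determine the minimax rate, including its logarithmic factor. Exact feasibility persists under selective labels with estimated nuisance functions, given a bound on the bias they induce.

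## 1 Introduction

Lenders, courts and hospitals rely on risk scores whose predictions can differ sharply across groups. When such a score is challenged, a central question is whether another model would have smaller disparities at comparable accuracy. An alternative model answers this question only if it meets the accuracy requirement.

Coston, Rambachan and Chouldechova [1] search for such alternatives with an algorithm called FaiRS. Their main theorem bounds both its excess disparity and its violation of the loss tolerance by terms of order $n^{-\phi}$, with $\phi\le1/2$. The violation matters because tolerances are small. Their experiments allow a loss as little as 1% above that of a benchmark, so the permitted violation can exceed the whole allowance.

The usual remedy is to tighten the empirical constraint. Its cost is inversely proportional to the margin by which some model satisfies the constraint, and here that margin is small or zero. Can we return a model that is exactly good and still keep the $n^{-1/2}$ rate for disparity?

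We show that we can, for the squared and logistic losses used in [1] and for all other strongly convex Lipschitz losses. If the nearly good models all make similar predictions, the benchmark is already nearly optimal. If two of them are at distance $r$, their midpoint improves on their average loss by order $r^2$, whereas the sampling error in comparing them is of order $r/\sqrt n$. Moving a fraction $1/(r\sqrt n)$ of the way to the midpoint therefore repairs the constraint. This changes predictions by order $1/\sqrt n$, whatever the value of $r$.

For a strongly convex loss and a given benchmark, the guarantees compare as follows.

| | FaiRS [1, Theorem 1] | This paper |
|---|---|---|
| Loss above the tolerance | $\tilde O(n^{-\phi})$ | $0$ |
| Excess disparity | $\tilde O((np)^{-\phi})$ | $O(\sqrt{d\log n/(np)})$ |
| Oracle calls | $O(n^{4\phi})$ | $\lceil 2\log_2 n\rceil+4$ |
| Output | randomized | deterministic average of four models |

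**Contributions**: We (1) give an oracle-efficient algorithm that meets a benchmark-calibrated tolerance exactly, for every Lipschitz loss [§4.1]; (2) bound its excess disparity, uniformly in the tolerance when the loss is strongly convex or strictly proper [§4.2]; (3) prove matching lower bounds, and show that no method that only randomizes over the model class can match these guarantees [§4.3]; and (4) extend exact feasibility to selective labels without oracle access to the outcome regression [§5].

## 2 Background and Related Work

### 2.1 Rashomon Effect

Breiman [2] observed that very different models often predict about equally well. The closest work to ours is [1], which uses this multiplicity to reduce disparities. Auerbach et al. [3] use sample splitting to test whether a status quo can be improved, and Liu, Molinari and Velez [4] develop asymptotic inference for the fairness-accuracy frontier. We study the finite-sample problem of producing a model that is both feasible and nearly optimal.

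Averaging distant models of similar loss is the basis of optimal aggregation, including the star and midpoint estimators and their analysis by offset processes [5, 6, 7, 8]. We borrow this idea. There it speeds up the minimization of loss. Here it supplies a strictly feasible point whose margin grows with the diameter of the feasible set.

### 2.2 Fair Classification and Constrained Learning

The reductions approach [9, 10] and general theories of constrained learning [11, 12] guarantee approximate feasibility. Recent work removes Slater's condition in online convex optimization, with guarantees stated as bounds on cumulative violation [13]. Hanneke and Kpotufe [14] localize an excess-risk constraint and obtain fast rates under a Bernstein condition on the distribution. We make no such assumption.

Two existing approaches give exact feasibility. Rigollet and Tong [15] tighten the constraint in a convex program, and their bound degrades as the margin of strict feasibility shrinks. Methods based on a safety test [16] check a candidate on held-out data and may decline to return a model. We are not aware of an earlier result that combines exact feasibility with the optimal rate when there is no margin.

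### 2.3 Selective Labels and Missing Data

Theorem 2 of [1] assumes that the outcome regression is known. Later work uses debiased estimation and allows some unobserved confounding [4, 17]. We use standard pseudo-outcomes, including the doubly robust one [18]. Our contribution is to show that their bias can be charged entirely to the disparity bound.

## 3 Setting and Problem Formulation

We adopt the setting of [1]. An individual has features $X$, a sensitive attribute $A\in\{0,1\}$ and an outcome $Y^*\in\mathcal Y\subseteq[0,1]$. Until §5 we observe $n\ge16$ independent copies of $(X,A,Y^*)$. We write $\hat{\mathbb E}$ for the sample mean and ignore questions of measurability.

Let $\mathcal F$ be a class of functions $f:\mathcal X\to[0,1]$, and let $\Delta(\mathcal F)$ be the set of its mixtures. The loss $l:\mathcal Y\times[0,1]\to[0,1]$ is 1-Lipschitz in its second argument, and $\operatorname{loss}(f)=\mathbb E\,l(Y^*,f(X))$. For a randomized predictor, loss and disparity are averaged over its randomness.

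**Assumption 1.** The classifiers $h_f(x,z)=1\{f(x)\ge z\}$, $f\in\mathcal F$, form a class $\mathcal H$ of VC dimension at most $d$, where $d\ge1$.

For a failure probability $\delta\in(0,1)$, define
$$\eta^2=\frac{30\,[\,2d\ln(2n^2+1)+\ln(400/\delta)\,]}{n-1}.$$
The Rademacher condition of [1] implies Assumption 1 with $\eta=\tilde O(n^{-\phi})$; see §A.1.

### 3.1 Measures of Predictive Disparities

Let $\mathcal E_0,\mathcal E_1$ be events determined by $(A,Y^*)$, with probabilities $p_0,p_1>0$. Define
$$\operatorname{disp}(f)=\sum_a\beta_a\,\mathbb E[f(X)\mid\mathcal E_a],\qquad 
\widehat{\operatorname{disp}}(f)=\sum_a\beta_a\frac{\hat{\mathbb E}[f(X)1_{\mathcal E_a}]}{\max\{\hat{\mathbb E}1_{\mathcal E_a},1/n\}}.$$
We normalize so that $|\beta_a|\le1$. All sums over $a$ omit indices with $\beta_a=0$. This family includes statistical parity, balance for either class, and the affirmative action criteria of [1].

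### 3.2 The Set of Good Models

Let $\mathcal G=\{\tilde f\}$ if a benchmark $\tilde f$ is given, and let $\mathcal G=\mathcal F$ if the benchmark is the best model in the class. In the first case we assume that $\tilde f$ can be evaluated and that $\tilde f\in\mathcal F$. Adding it to $\mathcal F$ raises $d$ by at most one. Let $L^*=\min_{\mathcal G}\operatorname{loss}$, which we assume is attained at some $b^*$.

The tolerance is $\epsilon=\epsilon_0+\gamma L^*$, with known $\epsilon_0\in[0,1]$ and known $\gamma$. We allow two kinds.

- A **calibrated** tolerance has $\gamma\in[1,2]$, as in $\epsilon=1.01\operatorname{loss}(\tilde f)$. We then set $\zeta=0$.
- A **numerical** tolerance has $\gamma=0$ and $\mathcal G=\mathcal F$. We then set $\zeta=\sqrt{\ln(4/\delta)/(2n)}$.

A predictor is *good* if its loss is at most $\epsilon$. The *margin* is $\theta=(\epsilon-L^*)_+$, and it may be zero. The problem posed in [1] is
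$$\min_{Q\in\Delta(\mathcal F)}\operatorname{disp}(Q)\quad\text{subject to}\quad\operatorname{loss}(Q)\le\epsilon.\tag{1}$$
The *excess disparity* of a predictor is its disparity minus the value of (1). Changing the signs of the $\beta_a$ gives the other end of the range of disparities.

## 4 A Reductions Approach to Staying Inside the Set of Good Models

### 4.1 Computing a Good Model

We first describe what can be gained by compromising between two predictions.

**Definition 1.** A **midpoint rule** consists of:

- a possibly random point $W(u,v)$ lying between $u$ and $v$;
- a gain $J:[0,1]^2\to[0,1]$ that is 1-Lipschitz in each argument;
- concave nondecreasing functions $V:[0,\infty)\to[0,\infty)$ and $\Omega:[0,\infty)\to[0,1]$, with $V(s)\ge s$.

These must satisfy, for all $y,u,v$,
$$\mathbb E\,l(y,W(u,v))\le\tfrac12 l(y,u)+\tfrac12 l(y,v)-J(u,v),\tag{2}$$
$$(l(y,u)-l(y,v))^2\le V(J(u,v)),\qquad |u-v|\le\Omega(J(u,v)).\tag{3}$$

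For $\mathcal Y=\{0,1\}$, let $r_w(u)=\mathbb E_{Y\sim\mathrm{Bern}(w)}[l(Y,u)-l(Y,w)]$. The loss is *strictly proper* if $r_w(u)>0$ whenever $u\ne w$.

**Lemma 1.** *The following are midpoint rules.*

*(a) For any loss: $W$ uniform on $\{u,v\}$, $J=0$, $V(s)=1+s$ and $\Omega=1$.*

*(b) If $l(y,u)-\kappa u^2/2$ is convex in $u$ for some $\kappa>0$ and all $y$: $W=(u+v)/2$, $J=\kappa(u-v)^2/8$, $V(s)=8s/\kappa$ and $\Omega(s)=\min\{1,\sqrt{8s/\kappa}\}$.*

*(c) If $l$ is strictly proper, with $\psi(u)=l(0,u)-l(1,u)$:*
$$W=\psi^{-1}\!\Big(\frac{\psi(u)+\psi(v)}2\Big),\qquad J=\min_{z\in[0,1]}\frac{r_z(u)+r_z(v)}2,\qquad V(s)=16s,$$
*and $\Omega=\Omega_l$, the least concave nondecreasing function satisfying (3). Moreover, for all $s\ge0$ and integers $k\ge1$,*
$$\min\{1,\sqrt s\}\le\Omega_l(s)\le4k\,\Omega_l(s/k^2).\tag{4}$$

The function $\psi$ is the canonical link of the loss [19]. For the squared loss, $\Omega_l(s)\asymp\sqrt s$ on $[0,1]$.

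Fix a midpoint rule and define the error radii
$$\rho_0(s)=2\eta\sqrt{V(s+\eta^2)},\qquad\rho_1(s)=\rho_0(s)+\zeta.$$
They are concave, nondecreasing and at least $2\eta^2$. Concavity of $V$ gives
$$\rho_j(cs)\le\sqrt c\,\rho_j(s)\qquad(c\ge1).\tag{5}$$
Hence $s=28\rho_j(s)$ has a unique positive solution $s_j$. We have $\rho_j(s)<s/28$ for $s>s_j$, as well as $56\eta^2\le s_0\le s_1$ and $s_1\ge28\zeta$.

In the algorithm, each $\arg\min$ is one oracle call and need only be accurate to within $1/n$. The cost-sensitive oracle of [1] suffices (§A.2).

> **Algorithm 1.**
>
> 1. *Reference.* Let $b=\arg\min_{\mathcal G}\widehat{\operatorname{loss}}$. If the tolerance is numerical and $\widehat{\operatorname{loss}}(b)>\epsilon+\zeta+1/n$, return *null*. Write
> $$\hat\Lambda(f)=\widehat{\operatorname{loss}}(f)-\widehat{\operatorname{loss}}(b),\qquad\hat J(f)=\hat{\mathbb E}\,J(f(X),b(X)).$$
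> 2. *Anchor.* Let $g=\arg\min_{\mathcal F}(\hat\Lambda-\hat J)$. Set $m(x)=W(g(x),b(x))$ and $S=2\hat J(g)-\hat\Lambda(g)+1/n$.
> 3. *Scale.* Set
> $$\hat\theta=\big(\epsilon_0+(\gamma-1)\widehat{\operatorname{loss}}(b)\big)_+,\quad M=\max\{S+\hat\theta,s_1\},\quad\sigma=\rho_1(M),\quad t=28\sigma/M\le1.$$
> 4. *Search.* By bisection (§A.2), find $\hat Q\in\Delta(\mathcal F)$ that nearly minimizes $\widehat{\operatorname{disp}}$ subject to $\hat\Lambda(\hat Q)\le\hat\theta+6\sigma$.
> 5. *Repair.* If $t=1$ and $S\le s_0$, return $Q^\sharp=b$. Otherwise return the mixture $Q^\sharp=(1-t)\hat Q+t\,m$.

The statistic $S$ does two jobs. It bounds how far a nearly good model can be from $b$, and it measures how much the anchor $m$ improves on $b$.

### 4.2 Error Analysis

Define
$$\Pi(p)=\sup_{s\ge\max\{s_1,\theta/2\}}\frac{\rho_1(s)\,\Omega(s/p)}{s}.$$

**Theorem 1.** *Suppose Assumption 1 holds. Algorithm 1 makes at most $\lceil2\log_2n\rceil+4$ oracle calls. With probability at least $1-\delta$, either it returns null and (1) is infeasible, or it returns $Q^\sharp$ with both of the following properties.*

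1. *If $\mathcal G=\{\tilde f\}$, then $\operatorname{loss}(Q^\sharp)\le\epsilon$. If $\mathcal G=\mathcal F$, then $\operatorname{loss}(Q^\sharp)\le\max\{\epsilon,L^*+s_0\}$.*
2. *For every $\tilde Q$ feasible in (1),*
$$\operatorname{disp}(Q^\sharp)\le\operatorname{disp}(\tilde Q)+\sum_a\Big(\frac{16\eta}{\sqrt{p_a}}+140\,\Pi(p_a)\Big)+\frac2n.$$

Thus, on this event, the output is good whenever a benchmark is given. Without one, it is good whenever $\theta\ge s_0$.

**Corollary 1.** *On the event of Theorem 1, the following bounds hold with absolute constants.*

*(a) For any loss, under rule (a), the excess disparity of $Q^\sharp$ is $O\big(\eta/\theta+\sum_a\eta/\sqrt{p_a}\big)$. The intermediate solution $\hat Q$ has loss at most $\epsilon+O(\eta)$ and excess disparity $O\big(\sum_a\eta/\sqrt{p_a}\big)$.*

*(b) For a $\kappa$-strongly convex loss, under rule (b), $s_0=O(\eta^2/\kappa)$ and the excess disparity of $Q^\sharp$ is*
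$$O\Big(\sum_a\frac1{\sqrt{p_a}}\Big[\frac\eta\kappa+\frac{\zeta}{\sqrt{\kappa(\theta+\zeta)}}\Big]\Big).$$
*The second term in brackets is absent for calibrated tolerances.*

*(c) For a strictly proper loss and a calibrated tolerance, under rule (c), $s_0=O(\eta^2)$ and the excess disparity of $Q^\sharp$ is $O\big(\sum_a\Omega_l(\eta^2/p_a)\big)$.*

The statement about $\hat Q$ recovers Theorem 1 of [1] with logarithmically many calls. For calibrated tolerances, parts (b) and (c) hold uniformly over $\theta\ge0$. Even when the benchmark is the unknown best model and $\theta=0$, they reduce the violation from $\tilde O(n^{-\phi})$ to $\tilde O(d/n)$.

If the loss is convex, we may replace $Q^\sharp$ by its mean prediction. This preserves disparity and cannot increase loss. Under rules (a) and (b) the result is a deterministic convex combination of at most four members of $\mathcal F$. The same guarantees hold for absolute disparity (§A.3).

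### 4.3 Lower Bounds

The rate in Corollary 1(c) is optimal for each loss separately. Unless stated otherwise, an algorithm in this section may use unlimited computation and return any randomized predictor.

**Theorem 2.** *Let $l$ be strictly proper. There is $c_l>0$ such that the following holds for all sufficiently large $n$, all $1\le d\le n^{1/4}$ and all $p\in(0,1/2]$.*

*There are a class $\mathcal F$ satisfying Assumption 1, a benchmark $\tilde f$, a statistical parity measure with $\beta_1=-\beta_0\in\{\pm1\}$, and a family of distributions with $\mathbb P(A=1)=p$, with this property. Let $\epsilon=\operatorname{loss}(\tilde f)$, and suppose an algorithm returns a good predictor with probability at least $3/4$ under every member of the family. Then, under some member, with probability at least $1/2$, its excess disparity is at least*
$$c_l\,\Omega_l\Big(\frac{d\ln n}{np}\Big).$$

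In this range of parameters, the minimax excess disparity under exact feasibility is therefore of order $\Omega_l(d\ln n/(np))$. For the squared loss it is $\min\{1,\sqrt{d\ln n/(np)}\}$, and the logarithm cannot be removed.

The next result accounts for the remaining terms in Corollary 1.

**Theorem 3.** *Let $\mathcal X$ be a single point, let $\mathcal Y=\{0,1\}$, and let disparity be the mean prediction. Put $h=1/(8\sqrt n)$.*

*(a) Let $\mathcal F=\{0,1\}$, $\tilde f=1$ and $\epsilon=\operatorname{loss}(\tilde f)+\theta$ with $\theta\in[0,1/8]$. Suppose either that $l=|y-u|$, or that $l=(y-u)^2/2$ and outputs must lie in $\Delta(\mathcal F)$. An algorithm whose loss is at most $\epsilon+h/2$ with probability at least $3/4$ on every instance has, on some instance, excess disparity at least $1/(2+16\theta\sqrt n)$ with probability at least $1/2$.*

*(b) Let $\mathcal F=[0,1]$ and $l=(y-u)^2/2$, with a numerical tolerance. An algorithm whose loss is at most $\epsilon+h/32$ with probability at least $3/4$ on every feasible instance has, on some feasible instance, excess disparity at least $n^{-1/4}/15$ with probability at least $1/2$.*

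Part (a) shows that the factor $1/\theta$ is unavoidable for general losses. It also shows that no choice of parameters for FaiRS, whose output lies in $\Delta(\mathcal F)$, can achieve Corollary 1(b). Part (b) shows that the extra term for numerical tolerances, which is at worst of order $n^{-1/4}$, is necessary.

## 5 Staying Inside the Set of Good Models Under Selective Labels

Now let $Y^*\in\{0,1\}$ be observed only when a decision $D$ equals $1$. Assume $\mathcal E_a\subseteq\{A=a\}$, as in all the examples of [1], and put $q_a=\mathbb P(A=a)$. We use a pseudo-outcome $\tilde Y$, which is a fixed function of $(X,A,D,DY^*)$. It may have been fitted on a separate sample.

**Assumption 2.** For known constants $B\ge1$ and $e\ge0$,
$$|\tilde Y|+|1-\tilde Y|\le B,\qquad\big\|\mathbb E[\tilde Y-Y^*\mid X,A]\big\|_2\le e.$$

Write $\mu=\mathbb E[Y^*\mid X,A]$ and $\pi=\mathbb P(D=1\mid X,A)$. Extrapolation uses $\tilde Y=\hat\mu\in[0,1]$. Then $B=1$, and $e$ may be any bound on $\|\hat\mu-\mu\|_2$.

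If $D$ and $Y^*$ are independent given $(X,A)$, we may instead use $\tilde Y=\hat\mu+D(Y^*-\hat\mu)/\hat\pi$ with $\hat\pi\in[\pi_0,1]$. Then $B=2/\pi_0$, and $e$ may be any bound on $\|(\hat\mu-\mu)(1-\pi/\hat\pi)\|_2$. In particular, $e=0$ if either estimate is exact.

We run Algorithm 1 with two changes. In sample averages, each function $k(Y^*)$ is replaced by $(1-\tilde Y)k(0)+\tilde Yk(1)$. In the definitions of $\rho_j$, $s_j$ and $\Pi$, and in the test of line 1, we replace $\eta$ and $\zeta$ by
$$\bar\eta=B\eta+2e,\qquad\bar\zeta=|\gamma-1|(\bar\eta+\bar\eta^2).$$

### 5.1 Error Analysis under Selective Labels

**Theorem 4 (Selective Labels).** *Under Assumptions 1 and 2, Theorem 1 holds for the modified algorithm, with the bound in part 2 replaced by*
$$\operatorname{disp}(Q^\sharp)\le\operatorname{disp}(\tilde Q)+\sum_a\Big(\frac{32\bar\eta\sqrt{q_a}}{p_a}+140\,\Pi(p_a)\Big)+\frac{B+1}n.$$
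*Both loss and disparity refer to the true outcome $Y^*$ in the full population.*

For example, take a strongly convex loss and $\epsilon=\operatorname{loss}(\tilde f)$. With probability at least $1-\delta$, the output is at least as accurate as the benchmark over all applicants, including the rejected ones. For fixed $\kappa$ and group masses, its excess disparity is $O(B\eta+e)$.

## 6 Conclusion

The loss constraint that defines the set of good models can be met exactly. For strongly convex and strictly proper losses this needs no margin, because disagreement among good models supplies one. We have not optimized constants or evaluated the method empirically. Under selective labels, the guarantee also requires a valid bound $e$ on the bias of the pseudo-outcomes.

## A Additional Theoretical Results

### A.1 Relation to the Rademacher Condition

The analysis in [1] assumes $R_n(\mathcal H)\le Cn^{-\phi}$, where $R_n$ is the Rademacher complexity maximized over samples. Suppose $\mathcal H$ shatters $k\le n$ points. Form a sample that repeats each of them at least $\lfloor n/k\rfloor\ge n/(2k)$ times, and let $Z_j$ be the sum of the random signs at point $j$. Khintchine's inequality gives $\mathbb E|Z_j|\ge\sqrt{n/(4k)}$, so
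$$R_n(\mathcal H)\ge\frac1n\sum_j\mathbb E(Z_j)_+\ge\frac14\sqrt{k/n}.$$
Whenever $Cn^{-\phi}<1/4$, the VC dimension is therefore at most $16C^2n^{1-2\phi}$, and $\eta=\tilde O(n^{-\phi})$.

The bounds in [1] use the observed counts $n_a=n\hat{\mathbb E}1_{\mathcal E_a}$. Inequality (14) below gives $\min\{1,\eta/\sqrt{p_a}\}\le3\eta\sqrt{n/n_a}$, which converts our bounds to that form.

### A.2 Implementation of the Search

Each objective passed to the oracle has the form $\sum_ic_i(f(X_i))$, with Lipschitz constants polynomial in $n$ (and $B$). As in [10], round $f$ down to a grid of mesh $\alpha$. The objective becomes a constant plus
$$\sum_i\sum_{z\in\{\alpha,2\alpha,\dots,1\}}[c_i(z)-c_i(z-\alpha)]\,h_f(X_i,z).$$
This is cost-sensitive classification over $\mathcal H$. A grid of polynomial size, finer than the one in [1], gives accuracy $1/n$.

The search is standard Lagrangian bisection. Put $c=\hat\theta+6\sigma$ and $f_\lambda=\arg\min_{\mathcal F}(\widehat{\operatorname{disp}}+\lambda\hat\Lambda)$.

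1. If $\hat\Lambda(f_0)\le c$, return $f_0$. Otherwise, if $\hat\Lambda(f_n)>c$, return $b$.
2. Starting from $[\lambda_-,\lambda_+]=[0,n]$, bisect $\lceil2\log_2n\rceil$ times, maintaining $\hat\Lambda(f_{\lambda_-})>c\ge\hat\Lambda(f_{\lambda_+})$.
3. Return the mixture of $f_{\lambda_-}$ and $f_{\lambda_+}$ that has $\hat\Lambda=c$.

### A.3 Computing the Absolute Disparity Minimizing Model

Run the search for both $\operatorname{disp}$ and $-\operatorname{disp}$. Let $\hat Q$ be the mixture of the two results that minimizes $|\widehat{\operatorname{disp}}|$. It satisfies $\hat\Lambda(\hat Q)\le c$.

By Lemma 2, the empirical disparity of any $Q$ with $\hat\Lambda(Q)\le c$ is within $2/n$ of the interval spanned by the two results. Hence $|\widehat{\operatorname{disp}}(\hat Q)|\le|\widehat{\operatorname{disp}}(Q)|+2/n$. The proof of Theorem 1 uses only these two facts about $\hat Q$, and it bounds the effect of the repair in absolute value. Theorem 1 therefore holds with $|\operatorname{disp}|$ in place of $\operatorname{disp}$, using at most twice as many calls.

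## B Proofs of Main Results

### Proof of Lemma 1

Part (a) is immediate. In part (b), inequality (2) is strong convexity at the midpoint, and (3) follows from the Lipschitz property. That property also forces $\kappa\le2$, which gives the remaining requirements on $J$ and $V$.

For part (c), the function $\psi$ is 2-Lipschitz, and direct calculation gives
$$r_u(v)+r_v(u)=(u-v)(\psi(u)-\psi(v)).\tag{6}$$
So $\psi$ is strictly increasing, and $w=W(u,v)$ is well defined and lies between $u$ and $v$.

The number $j=\frac12l(y,u)+\frac12l(y,v)-l(y,w)$ is the same for $y=0$ and $y=1$. Averaging over $y\sim\mathrm{Bern}(z)$ gives $\frac12(r_z(u)+r_z(v))=j+r_z(w)$. The minimum over $z$ is thus attained at $z=w$, and
$$J(u,v)=j=\tfrac12(r_w(u)+r_w(v)).$$
This proves (2). As a minimum of 1-Lipschitz functions with values in $[0,1]$, $J$ has the required regularity.

At almost every $z$, the first-order condition for propriety gives $\partial_zl(y,z)=(z-y)\psi'(z)$. Therefore
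$$|l(y,u)-l(y,v)|\le|\psi(u)-\psi(v)|,\qquad r_w(u)=\int_w^u(z-w)\psi'(z)\,dz.$$
Since $|z-w|\ge\frac12|\psi(z)-\psi(w)|$, we obtain
$$r_w(u)\ge\tfrac14(\psi(u)-\psi(w))^2=\tfrac1{16}(\psi(u)-\psi(v))^2.$$
The same holds for $r_w(v)$, so $V(s)=16s$ is valid. The function $\Omega_l$ exists because the constant $1$ is admissible and infima preserve concavity and monotonicity.

It remains to prove (4). Taking $z=u$ in the definition of $J$ and using (6),
$$J(u,v)\le\tfrac12|u-v|\,|\psi(u)-\psi(v)|\le(u-v)^2.\tag{7}$$
This gives the lower bound.

For the upper bound, name the points so that $|u-w|\ge|u-v|/2$. Let $I$ be the half of the interval between $w$ and $u$ that is farther from $w$. Then $|I|\ge|u-v|/4$ and $|I|\,|\psi(I)|\le r_w(u)\le2J(u,v)$.

Split $I$ into $k$ equal intervals. On one of them, say $[u',v']$, the function $\psi$ increases by at most $|\psi(I)|/k$. By (7), $J(u',v')\le J(u,v)/k^2$. Hence
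$$|u-v|\le4k|u'-v'|\le4k\,\Omega_l(J(u,v)/k^2).$$
So $s\mapsto\min\{1,4k\Omega_l(s/k^2)\}$ is admissible, and it must dominate $\Omega_l$. $\Box$

### Proof of Theorem 1

Lines 1 and 2 use one call each, and the search uses at most $\lceil2\log_2n\rceil+2$.

Let $\Lambda(f)=\operatorname{loss}(f)-\operatorname{loss}(b)$ and $J(f)=\mathbb E\,J(f(X),b(X))$. Extend these and their sample versions linearly to mixtures. Put $\theta'=(\epsilon_0+(\gamma-1)\widehat{\operatorname{loss}}(b^*))_+$. By Lemma 4, with probability at least $1-\delta$, the following hold for all $Q\in\Delta(\mathcal F)$.

- **(E1)** Both $|\Lambda(Q)-\hat\Lambda(Q)|$ and $|J(Q)-\hat J(Q)|$ are at most $\rho_0(\hat J(Q))$.
- **(E2)** $|\theta'-\theta|\le\rho_1(\theta')$. For a numerical tolerance, also $\widehat{\operatorname{loss}}(b^*)\le L^*+\zeta$.
- **(E3)** $|\operatorname{disp}(Q)-\widehat{\operatorname{disp}}(Q)|\le\xi$, where $\xi=\sum_a8\eta/\sqrt{p_a}$.

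The rest of the proof is deterministic. If the algorithm returns *null*, then $\epsilon+\zeta<\widehat{\operatorname{loss}}(b^*)\le L^*+\zeta$, so (1) is infeasible. Assume from now on that it does not.

Put $\sigma_0=\rho_0(\max\{S,s_0\})$. Then $60/n\le\sigma_0\le\sigma\le M/28$. Since $\rho_0(x)\le x/28$ for $x\ge s_0$, we have for $x,y\ge0$
$$x\le y+\rho_0(x)\quad\Longrightarrow\quad x\le\max\{2y,s_0\}.\tag{8}$$

The choice of $g$ gives $\hat J(f)-\hat\Lambda(f)\le S-\hat J(g)$ for every $f\in\mathcal F$. Taking $f=b$, and then averaging over $f$, yields
$$0\le\hat J(g)\le S,\qquad\hat J(Q)\le S+\hat\Lambda(Q)\quad\text{for all }Q\in\Delta(\mathcal F).\tag{9}$$

**Step 1: The reference and the margin are accurate.** We have $\Lambda(b^*)\le0$ and $\hat\Lambda(b^*)\ge-1/n$. By (E1) and (9), $\hat J(b^*)\le S+\rho_0(\hat J(b^*))$. Then (8) and (5) give $\rho_0(\hat J(b^*))\le\sqrt2\sigma_0$. Applying (E1) again,
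$$0\le\operatorname{loss}(b)-L^*\le2\sigma_0,\qquad|\hat\Lambda(b^*)|\le2\sigma_0.\tag{10}$$
Since $|\gamma-1|\le1$, it follows that $|\theta'-\hat\theta|\le2\sigma$, and so $\theta'\le2M$. By (E2) and (5),
$$|\theta-\hat\theta|\le4\sigma,\qquad S+\theta\le M+4\sigma\le2M.\tag{11}$$

**Step 2: Every feasible mixture is available to the search.** Let $\tilde Q$ be feasible in (1). Then $\Lambda(\tilde Q)\le\epsilon-L^*\le\theta$. By (9) and (E1),
$$\hat J(\tilde Q)\le S+\theta+\rho_0(\hat J(\tilde Q)).$$
So $\hat J(\tilde Q)\le4M$ by (8) and (11). Therefore $\hat\Lambda(\tilde Q)\le\theta+2\sigma\le\hat\theta+6\sigma$. Lemma 2 and (E3) now give
$$\operatorname{disp}(\hat Q)\le\operatorname{disp}(\tilde Q)+2\xi+2/n.\tag{12}$$

**Step 3: The losses of $\hat Q$ and $m$.** By (9), $\hat J(\hat Q)\le S+\hat\theta+6\sigma\le2M$. Hence $\Lambda(\hat Q)\le\hat\theta+8\sigma$. Combining this with (10) and (11),
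$$\operatorname{loss}(\hat Q)\le L^*+\theta+14\sigma.\tag{13}$$
For the anchor, use (2), then (E1) with $\hat J(g)\le S$, and then (10):
$$\begin{aligned}
\operatorname{loss}(m)&\le\operatorname{loss}(b)+\tfrac12\Lambda(g)-J(g)\\
&\le\operatorname{loss}(b)-\tfrac S2+\tfrac1{2n}+\tfrac32\sigma_0\\
&\le L^*-\tfrac S2+4\sigma_0.
\end{aligned}$$

**Step 4: The repair restores feasibility.** There are three cases.

*Case 1: $t<1$.* Here $M>s_1$, so $M=S+\hat\theta$. By Step 3 and (11), $\operatorname{loss}(m)\le L^*+\theta-M/2+8\sigma$. Together with (13),
$$\operatorname{loss}(Q^\sharp)\le L^*+\theta+14\sigma-tM/2=L^*+\theta=\max\{\epsilon,L^*\}.$$

*Case 2: $t=1$ and $S>s_0$.* The output is $m$. Since $\sigma_0\le S/28$, its loss is at most $L^*$.

*Case 3: $t=1$ and $S\le s_0$.* The output is $b$, whose loss is at most $L^*+2\sigma_0\le L^*+s_0$. If $\mathcal G=\{\tilde f\}$, its loss is exactly $L^*$.

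When $\mathcal G=\{\tilde f\}$ the tolerance is calibrated, so $L^*\le\epsilon$. This proves part 1.

**Step 5: The repair changes disparity little.** Let $\omega(s)=\sum_a\Omega(s/p_a)$, which is concave and nondecreasing. By (3) and Jensen's inequality,
$$\mathbb E\big[|f(X)-b(X)|\;\big|\;\mathcal E_a\big]\le\Omega(J(f)/p_a).$$
By (E1), $J(\hat Q)\le3M$ and $J(g)\le2M$. Also $|m-b|\le|g-b|$ pointwise. Hence
$$|\operatorname{disp}(\hat Q)-\operatorname{disp}(b)|\le3\omega(M),\qquad|\operatorname{disp}(m)-\operatorname{disp}(b)|\le2\omega(M).$$
In each of the three cases it follows that
$$|\operatorname{disp}(Q^\sharp)-\operatorname{disp}(\hat Q)|\le5t\,\omega(M)=\frac{140\,\rho_1(M)\,\omega(M)}M.$$
By (11), $M\ge\max\{s_1,\theta/2\}$, so the right side is at most $140\sum_a\Pi(p_a)$. Adding (12) proves part 2. $\Box$

### Proof of Corollary 1

Excess disparity is at most $2$, and loss is at most $1$. In bounding them we may therefore assume $\eta\le\sqrt{p_a}$ for each $a$ in the sums. Note also that $\zeta\le\eta$, $1/n\le\eta$ and $\theta\le2$.

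(a) Since $\rho_1(s)/s$ is decreasing, $\Pi(p)\le2\rho_1(\theta/2)/\theta=O(\eta/\theta)$. Under rule (a), $S\le2$, $\hat\theta\le2$ and $s_1=O(1)$, so $\sigma=O(\eta)$. The claims about $\hat Q$ follow from (12) and (13), provided $L^*\le\epsilon+O(\eta)$. For a calibrated tolerance this is automatic. For a numerical tolerance it follows from the test in line 1, because $L^*\le\widehat{\operatorname{loss}}(b)+\eta+\eta^2$ by Lemma 3.

(b) For $s\ge\eta^2$ we have $\rho_0(s)\le8\eta\sqrt{s/\kappa}$. This gives $s_0=O(\eta^2/\kappa)$ and
$$\frac{\rho_1(s)\Omega(s/p)}s\le\sqrt{\frac8p}\Big(\frac{8\eta}\kappa+\frac\zeta{\sqrt{\kappa s}}\Big).$$
The supremum defining $\Pi$ involves only $s\ge\max\{28\zeta,\theta/2\}\ge(\theta+\zeta)/4$.

(c) Here $s_0=s_1$ is an absolute constant times $\eta^2$. For $s\ge s_1$, apply (4) with $k=\lceil\sqrt{s/s_1}\,\rceil$, and apply (5):
$$\Omega_l(s/p)\le8\sqrt{s/s_1}\;\Omega_l(s_1/p),\qquad\rho_1(s)\le\sqrt{s/s_1}\;s_1/28.$$
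Thus $\Pi(p)\le\Omega_l(s_1/p)$, which is $O(\Omega_l(\eta^2/p))$ by concavity. Finally, $\eta/\sqrt{p_a}\le\Omega_l(\eta^2/p_a)$ by (4). $\Box$

### Proof of Theorem 2

We hide a small improvement in loss in group 0. A model that knows its location can spend it to lower disparity in group 1. Put
$$\lambda=\min\{r_0(\tfrac12),r_1(\tfrac12)\},\qquad q=\frac{\ln n}{8n},\qquad k=\lceil\sqrt n\,\rceil,\qquad s=\frac{\lambda dq}{2p}.$$

**Choice of predictions.** Let $\tau=\sup_{u\ne v}|u-v|\min\{1,s/J(u,v)\}$. Then $|u-v|\le\tau(1+J(u,v)/s)$ for all $u,v$. Minimality of $\Omega_l$ gives $\Omega_l(s)\le2\tau$. So there are $u\ne v$ and $\alpha\in(0,1]$ with $\alpha J(u,v)\le s$ and $\alpha|u-v|\ge\Omega_l(s)/3$.

Let $w=W(u,v)$, and name the points so that $|u-w|\ge|u-v|/2$. Then
$$\alpha\,r_w(u)\le2s,\qquad\alpha|u-w|\ge\Omega_l(s)/6.$$
Set $\beta_1=-\beta_0=\operatorname{sign}(w-u)$. Choose $z\in\{0,1\}$ with $\beta_0(z-\frac12)<0$.

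**The distributions.** Group 1 consists of points $x_1$ and $x_2$, of masses $\alpha p$ and $(1-\alpha)p$. Group 0 consists of cells $(i,j)\in[d]\times[k]$, each of mass $q$, and a point $x_0$ with the remaining mass. This is possible because $dkq\le1/2$ for large $n$.

Let $\tilde f$ equal $w$ on group 1 and $1/2$ on group 0. Under $P_0$, let $Y^*\mid X\sim\mathrm{Bern}(\tilde f(X))$. For $T\in[k]^d$, let $P_T$ agree with $P_0$ except that $Y^*=z$ on the cells $(i,T_i)$.

**The class.** Let $f_T$ equal $z$ on the cells $(i,T_i)$, equal $u$ at $x_1$, and agree with $\tilde f$ elsewhere. Let $\mathcal F$ consist of $\tilde f$ and all the $f_T$.

At each point the class takes at most two values, so a shattered set uses each point at most once. It cannot use $x_0$ or $x_2$. It cannot use two cells in one row, since no function changes both. It cannot use $x_1$ together with a cell, since no function changes the cell without changing $x_1$. Hence Assumption 1 holds.

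Under $P_T$,
$$\operatorname{loss}(f_T)-\operatorname{loss}(\tilde f)=\alpha p\,r_w(u)-dq\,r_z(\tfrac12)\le2ps-\lambda dq=0.$$
So $f_T$ is good, and the excess disparity of $\tilde f$ is at least $\alpha|u-w|\ge\Omega_l(s)/6$.

**Indistinguishability.** We use the second-moment method [20]. The one-observation likelihood ratio $dP_T/dP_0$ equals $2\cdot1\{Y^*=z\}$ on the cells of $T$ and equals $1$ elsewhere. Under $P_0$, the product of the ratios for $T$ and $T'$ has mean $1+qZ$, where $Z=\#\{i:T_i=T_i'\}$.

Let $\bar P$ be the uniform mixture of the $P_T^{\otimes n}$. With $Z\sim\mathrm{Bin}(d,1/k)$,
$$1+\chi^2(\bar P,P_0^{\otimes n})=\mathbb E(1+qZ)^n\le\Big(1+\frac{\exp(nq)}k\Big)^d\le\exp(n^{-1/8}).$$
For large $n$, the total variation distance is therefore at most $1/4$.

Under $P_0$, strict propriety implies that a good predictor equals $\tilde f$ almost surely. The algorithm thus returns $\tilde f$, up to null sets of the common feature distribution, with probability at least $3/4$. It does so with probability at least $1/2$ under some $P_T$. By concavity, $\Omega_l(s)\ge\frac\lambda{16}\Omega_l(d\ln n/(np))$, so we may take $c_l=\lambda/96$. $\Box$

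### Proof of Theorem 3

We use two laws $Y^*\sim\mathrm{Bern}(\mu_j)$, $j\in\{0,1\}$, with $\mu_j\in[1/2,3/4]$ and $|\mu_0-\mu_1|\le h$. The Kullback-Leibler divergence between the samples is at most $16nh^2/3=1/12$. By Pinsker's inequality, an event with probability at least $3/4$ under $\mu_1$ has probability at least $1/2$ under $\mu_0$. Let $x$ be the mean prediction of the output.

(a) The loss of the output exceeds that of $\tilde f$ by $\lambda(1-x)(2\mu-1)$. Here $\lambda=1$ for the absolute loss, and $\lambda=1/2$ for the squared loss on $\Delta(\mathcal F)$. Take $\mu_j=\frac12+(\theta+jh)/(2\lambda)$, so that this difference is $(1-x)(\theta+jh)$.

Under $\mu_1$, the loss guarantee forces
$$x\ge\frac h{2(\theta+h)}=\frac1{2+16\theta\sqrt n}.$$
Under $\mu_0$, the constant $0$ is good, so the excess disparity equals $x$.

(b) Take $\mu_0=3/4$, $\mu_1=3/4-h$ and $\epsilon=\mu_1(1-\mu_1)/2$. A random prediction $U$ has loss $\frac12[\mu(1-\mu)+\mathbb E(U-\mu)^2]$.

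Under $\mu_1$ the instance is feasible, and the loss guarantee forces $x\ge\mu_1-\sqrt h/4$. Under $\mu_0$, a constant $u$ is good exactly when $(u-\mu_0)^2\le h/2-h^2$. Since $h\le1/32$, the constant $\mu_0-\frac23\sqrt h$ is good. The excess disparity is then at least $\frac5{12}\sqrt h-h\ge\sqrt h/5\ge n^{-1/4}/15$. $\Box$

### Proof of Theorem 4

It suffices to verify (E1)–(E3) with the new parameters, together with the hypotheses of Lemma 2.

Let $k$ be one of the functions in Lemma 3 that depend on the outcome, and put $\tilde k=(1-\tilde Y)k(0)+\tilde Yk(1)$. Then $\tilde k/B$ takes values in $[-1,1]$ and is 1-Lipschitz in each prediction. So Lemma 3 holds with $\tilde k/B$ in place of $k$. The bias of $\tilde k$ is $\mathbb E[(\tilde Y-Y^*)(k(1)-k(0))]$. By Assumption 2 and Cauchy-Schwarz,
$$|\hat{\mathbb E}\tilde k-\mathbb E\,k(Y^*)|\le B\eta\sqrt{\hat{\mathbb E}\max_yk(y)^2}+B\eta^2+e\,\|k(1)-k(0)\|_2.$$

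**(E1).** The gain does not involve the outcome, so its bound is unchanged. Lemma 3 also gives $J(f)\le2(\hat J(f)+\eta^2)$. For $k(y)=l(y,f(X))-l(y,b(X))$, condition (3) yields $\hat{\mathbb E}\max_yk(y)^2\le V(\hat J(f))$ and
$$\|k(1)-k(0)\|_2\le2\sqrt{V(J(f))}\le2\sqrt{2V(\hat J(f)+\eta^2)}.$$
The error is thus at most $(2B\eta+2\sqrt2e)\sqrt{V(\hat J(f)+\eta^2)}$, which is at most the modified $\rho_0(\hat J(f))$. Concavity extends this to mixtures.

**(E2).** Taking $k(y)=l(y,b^*(X))$ gives $|\widehat{\operatorname{loss}}(b^*)-L^*|\le\bar\eta+\bar\eta^2$. This implies both claims.

The statement about *null* and part 1 of Theorem 1 use only (E1), (E2) and $\hat\Lambda(\hat Q)\le c$. They are therefore proved.

**(E3).** If $\bar\eta\sqrt{q_a}/p_a>1/8$ for some $a$ in the sum, the disparity bound is trivial. Otherwise $\bar\eta\le\sqrt{q_a}$ for each such $a$.

For $k=f1_{\mathcal E_a}$ and $k=1_{\mathcal E_a}$, both $\max_y|k(y)|$ and $|k(1)-k(0)|$ are at most $1\{A=a\}$. By (14), the errors in the numerator and the denominator are each at most
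$$\bar\eta\sqrt{q_a}+3\bar\eta^2\le4\bar\eta\sqrt{q_a}\le p_a/2.$$
The estimated denominator is therefore at least $p_a/2\ge4\bar\eta^2\ge1/n$. The error in the ratio is at most $16\bar\eta\sqrt{q_a}/p_a\le2$. Hence (E3) holds with $\xi=\sum_a16\bar\eta\sqrt{q_a}/p_a$.

Finally, $|\widehat{\operatorname{disp}}|\le6$ and $\hat\Lambda\le B$ on $\mathcal F$. Lemma 2 then gives (12) with $(B+1)/n$ in place of $2/n$, and the rest of the proof is unchanged. $\Box$

## C Auxiliary Lemmas for Main Results

### C.1 Solution Quality for the Search

**Lemma 2.** *The search always returns $\hat Q$ with $\hat\Lambda(\hat Q)\le c$. If $|\widehat{\operatorname{disp}}|\le6$ and $\hat\Lambda\le B$ on $\mathcal F$, then*
$$\widehat{\operatorname{disp}}(\hat Q)\le\widehat{\operatorname{disp}}(Q)+(B+1)/n$$
*for every $Q\in\Delta(\mathcal F)$ with $\hat\Lambda(Q)\le c$. With fully observed labels, these hypotheses hold with $B=1$.*

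*Proof.* The first claim holds by construction, since $\hat\Lambda(b)=0$. If the search returns $f_0$, the second claim is immediate.

Comparing $f_n$ with $b$ gives $n\hat\Lambda(f_n)\le12+1/n$. Hence $\hat\Lambda(f_n)\le13/n\le12\eta^2\le c$, so the fallback to $b$ does not occur.

In the remaining case, for each $\lambda\in\{\lambda_-,\lambda_+\}$,
$$\widehat{\operatorname{disp}}(f_\lambda)+\lambda(\hat\Lambda(f_\lambda)-c)\le\widehat{\operatorname{disp}}(Q)+1/n.$$
Let $\alpha$ be the weight of $f_{\lambda_-}$ in $\hat Q$, and put
$$x=\alpha(\hat\Lambda(f_{\lambda_-})-c)=(1-\alpha)(c-\hat\Lambda(f_{\lambda_+}))\in[0,B].$$
Averaging the two inequalities gives $\widehat{\operatorname{disp}}(\hat Q)\le\widehat{\operatorname{disp}}(Q)+1/n+(\lambda_+-\lambda_-)x$. The bisection ensures $\lambda_+-\lambda_-\le1/n$. $\Box$

### C.2 Concentration Inequalities

We use Theorem 6 of Maurer and Pontil [21]. Let $\mathcal K$ be a class of $[0,1]$-valued functions whose restriction to any $2n$ points has a sup-norm $1/n$-cover of size at most $\mathcal N$. Let $n\ge16$ and $\ell=\ln(10\mathcal N/\delta')$. Then, with probability at least $1-\delta'$, every $k\in\mathcal K$ satisfies
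$$\mathbb Ek-\hat{\mathbb E}k\le\sqrt{\frac{18\,\widehat{\operatorname{Var}}(k)\,\ell}n}+\frac{15\,\ell}{n-1},$$
where $\widehat{\operatorname{Var}}$ is the unbiased sample variance.

**Lemma 3.** *With probability at least $1-\delta/2$,*
$$|\mathbb Ek-\hat{\mathbb E}k|\le\eta\sqrt{\hat{\mathbb E}k^2}+\eta^2$$
*for all $f,f'\in\mathcal F$, both values of $a$, and each $k$ among*
$$l(Y^*,f)-l(Y^*,f'),\quad J(f,f'),\quad l(Y^*,f),\quad f1_{\mathcal E_a},\quad1_{\mathcal E_a},\quad1\{A=a\}.$$
*On this event, each of the indicators $k$ satisfies*
$$\sqrt{\hat{\mathbb E}k}\le\sqrt{\mathbb Ek}+2\eta.\tag{14}$$

*Proof.* On any $2n$ points, the vector $(\lfloor nf(x_i)\rfloor)_i$ is determined by the values of $h_f$ at the $2n^2$ points $(x_i,j/n)$. By Sauer's lemma it takes at most $(2n^2+1)^d$ values.

The list contains nine types of function. Each takes values in $[-1,1]$ and is 1-Lipschitz in $f(X)$ and in $f'(X)$. The functions $(1\pm k)/2$ therefore have $\mathcal N\le20(2n^2+1)^{2d}$.

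Apply the cited theorem with $\delta'=\delta/2$. Since $\widehat{\operatorname{Var}}(k)\le\frac n{n-1}\hat{\mathbb E}k^2$ and $30\ell/(n-1)\le\eta^2$, the first claim follows. For an indicator, it gives $(\sqrt{\hat{\mathbb E}k}-\eta/2)^2\le\mathbb Ek+5\eta^2/4$, which implies (14). $\Box$

**Lemma 4.** *With fully observed labels, the conclusion of Lemma 3 and (E1)–(E3) hold together with probability at least $1-\delta$.*

*Proof.* Work on the event of Lemma 3. For a numerical tolerance, also require $|\widehat{\operatorname{loss}}(b^*)-L^*|\le\zeta$. By Hoeffding's inequality, this fails with probability at most $\delta/2$.

(E1) Lemma 3 is uniform in $f'$, so it applies to $f'=b$. The squares of both $l(Y^*,f)-l(Y^*,b)$ and $J(f,b)$ are at most $V(J(f,b))$. By Jensen's inequality, both errors are at most
$$\eta\sqrt{V(\hat J(f))}+\eta^2\le\rho_0(\hat J(f)).$$
Concavity of $\rho_0$ extends this to mixtures.

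(E2) The numerical case is immediate. In the calibrated case, $0\le\gamma-1\le1$ and $\epsilon_0\ge0$ give
$$|\theta'-\theta|\le(\gamma-1)\Big(\eta\sqrt{\widehat{\operatorname{loss}}(b^*)}+\eta^2\Big)\le\eta\sqrt{\theta'}+\eta^2\le\rho_0(\theta').$$

(E3) Let $\nu=\mathbb E[f\mid\mathcal E_a]$, and let $\hat\nu\in[0,1]$ be its estimate. Then
$$p_a(\nu-\hat\nu)=(\mathbb E-\hat{\mathbb E})[f1_{\mathcal E_a}]-\hat\nu\,(\mathbb E-\hat{\mathbb E})1_{\mathcal E_a}.$$
By Lemma 3 and (14), $|\nu-\hat\nu|\le2\eta/\sqrt{p_a}+6\eta^2/p_a$. Since also $|\nu-\hat\nu|\le1$, the error is at most $8\eta/\sqrt{p_a}$. Summing over $a$ and averaging over $f$ completes the proof. $\Box$
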